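# ON THE RANKS AT WHICH A CLASSIFICATION IS SELF-RECOGNIZABLE BY THE ALGORITHM "CORE-n"

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Core-n classifies binary vectors by a vote of patterns of rank at most $n$. We determine all sets that occur as the set of $n$ for which Core-n, trained on a classification of the hypercube, cannot reproduce it: they are the empty set and the finite sets containing 1. In particular, the conjecture of Zheligovsky and Schwarz that self-recognizability persists as $n$ grows is false. It fails even for half-spaces, with errors on a fixed fraction of the hypercube. It becomes true when sufficiently many redundant descriptors are added.

## 0. Introduction.

The algorithm Core-n of Bongard (1967) is a standard tool in the search for earthquake-prone areas (Gelfand et al., 1976; Kosobokov & Soloviev, 2018). Like other methods of voting by short conjunctions (Anthony, 2012), it outputs the sign of a polynomial of degree at most $n$. The supply of such polynomials grows with $n$. However, the algorithm cannot choose the coefficients freely: they are dictated by the data and by four parameters common to all ranks. Hence it is not evident that Core-$(n+1)$ can do whatever Core-n can.

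The closest earlier work is that of Zheligovsky & Schwarz (1997), cited below as ZS. They conjectured that a classification of the hypercube which is self-recognizable by Core-n remains so for all larger $n$. They proved this for $n=1$, for unions of hyperfaces and for large values of the parameters $A_i$, and checked it by computer in dimensions 3, 4 and 5. We know of no later results on the conjecture. Three questions are answered here.

*i. For which sets of values of $n$ can one and the same classification fail to be self-recognizable?*

The conjecture allows only initial segments of the positive integers. Our main result, Theorem 3, shows that every finite set containing 1 occurs. Thus the two restrictions found in ZS (Theorem 1 below) are the only ones.

*ii. Does the conjecture hold at least approximately, or for geometrically simple classes?*

It does not. Theorem 2 gives half-spaces which Core-2 reproduces exactly, while Core-3 errs on a fixed fraction of all vectors however it is tuned.

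*iii. How do redundant descriptors affect the answer?*

ZS observed that one such descriptor can destroy or create self-recognizability. By Theorem 4, a large number of them makes the conjecture true.

A result similar in spirit to Theorem 3 was obtained by Chen et al. (2021), who prescribe the ascents and descents of the test error of linear regression as features are added. Here the error is measured on the learning material itself, and the parameters are optimized separately for each $n$.

### 0.1. The algorithm and its failure sets.

The terminology is that of ZS. The objects are all vectors of $X^M=\{0,1\}^M$, whose coordinates are called *descriptors*. A *classification* is a partition $X^M=C_1\sqcup C_2$ into non-empty classes. It always serves as its own learning material.

**Definition 1.** A *pattern* $\sigma$ of *rank* $k\ge1$ prescribes the values of $k$ distinct descriptors. The vectors having these values *possess* $\sigma$; they form a *hyperface* of codimension $k$. The number of them in $C_i$ is denoted by $N_i(\sigma)$.

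Core-n has free parameters $A_1,R_1,A_2,R_2\in[0,\infty]$ and $\Delta$. A pattern of rank at most $n$ *characterizes* $C_i$ if $N_i(\sigma)\ge A_i$ and $N_{3-i}(\sigma)\le R_i$. Finite values of $A_i$ and $R_i$ may therefore be rounded to integers. Let $E_i(\mathbf v)$ count the patterns possessed by $\mathbf v$ that characterize $C_i$. The algorithm puts $\mathbf v$ in the first class exactly when $E_1(\mathbf v)-E_2(\mathbf v)\ge\Delta$.

**Definition 2.** A classification is *self-recognizable* by Core-n if the algorithm outputs it for some values of the free parameters. Its *failure set* consists of all $n\ge1$ for which it is not self-recognizable.

## 1. Two restrictions on failure sets.

The following facts are contained in Theorems 2 and 6 of ZS. Short proofs are included.

**Theorem 1.** *i.* If $C_2$ is a union of hyperfaces of codimension at most $T$, the failure set contains no $n\ge T$. In particular, every failure set is finite.

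*ii.* A failure set not containing 1 is empty.

*Proof.* *i.* Take $A_1=\infty$, $A_2=1$, $R_2=0$, $\Delta=0$.

*ii.* Consider a successful recognition by Core-1. A pattern of rank 1 characterizes $C_i$ if and only if $N_i\ge B_i=\max(A_i,2^{M-1}-R_i)$. Replace $(A_i,R_i)$ by $(B_i,\infty)$ if $B_i>2^{M-2}$, and by $(0,2^{M-1}-B_i)$ otherwise. Nothing changes in rank 1. Of the patterns of ranks $2,\dots,n$, none characterizes $C_i$ in the first case and all do in the second. Thus passing to Core-n changes $E_1-E_2$ by a constant. ▷

## 2. Voting in terms of frequencies of patterns.

**Definition 3.** For a non-empty set $C$ of binary vectors, the *frequency* $\mu_C(\sigma)$ is the fraction of vectors of $C$ possessing $\sigma$. The number of patterns of rank $k$ that are possessed by $\mathbf v$ and satisfy $\mu_C(\sigma)\ge t$ is denoted by $F^C_{k,t}(\mathbf v)$.

Let the $A_i$ and $R_i$ be integers or infinite. A pattern of rank $k\le n$ has $N_1+N_2=2^{M-k}$. Hence it characterizes $C_1$ if and only if $\mu_{C_1}\ge t_k$, and characterizes $C_2$ if and only if $\mu_{C_1}<s_k$, where

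$$t_k=\frac{\max(A_1,\,2^{M-k}-R_1)}{|C_1|},\qquad s_k=\frac{1+\min(R_2,\,2^{M-k}-A_2)}{|C_1|}.\tag{1}$$

Consequently $E_1-E_2$ differs by a constant from the *score*

$$S=\sum_{k=1}^n\left(F^{C_1}_{k,t_k}+F^{C_1}_{k,s_k}\right).\tag{2}$$

A successful $\Delta$ exists if and only if $\min_{C_1}S>\max_{C_2}S$. Both sequences of *thresholds* (1) are non-increasing. A term of (2) whose threshold lies outside $(0,1]$ is constant.

**Lemma 1.** Suppose $|C_1|\le2^{M-3}$.

*i.* If $t_1\le1$, then $t_k=t_2$ for all $k\ge3$.

*ii.* If $s_2<s_1$ and $s_2\le1$, then $s_k\le0$ for all $k\ge3$.

*iii.* Any multiples of $1/|C_1|$ with $0<t_2\le t_1\le1$ and $0<s_2<s_1\le1$ occur as thresholds.

*Proof.* *i.* Here $2^{M-1}-R_1\le|C_1|$, so $2^{M-k}-R_1<0\le A_1$ for $k\ge2$.

*ii.* Since $s_2<s_1$, the minimum defining $s_2$ is attained at its second entry. Hence $1+2^{M-2}-A_2\le|C_1|\le2^{M-3}$, that is, $1+2^{M-3}-A_2\le0$.

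*iii.* Take $A_1=t_2|C_1|$, $R_1=2^{M-1}-t_1|C_1|$, $A_2=2^{M-2}+1-s_2|C_1|$ and $R_2=s_1|C_1|-1$. ▷

The next Lemma is the classical ordering property of the parameters of Chow (1961).

**Lemma 2.** Let $G=\{\mathbf x\mid\sum w_ix_i\ge\delta\}$, where all $w_i\ge0$, and let $\nu(\cdot)$ count the vectors of $G$ possessing a pattern. If $w_i\le w_j$, and $\sigma$ is a possibly empty pattern involving neither $x_i$ nor $x_j$, then

$$\nu(\sigma,x_j=0)\le\nu(\sigma,x_i=0)\le\nu(\sigma,x_i=1)\le\nu(\sigma,x_j=1).$$

Suppose also that some $\mathbf x^*$ with $\sum w_ix_i^*=\delta$ takes both values on each group of descriptors of equal weight. Then for empty $\sigma$ the middle inequality is strict if $w_i>0$, and the outer ones are strict if $w_i<w_j$.

*Proof.* Changing $x_i$ from 0 to 1, and changing $(x_i,x_j)$ from $(1,0)$ to $(0,1)$, are injections that keep a vector in $G$. They give the middle and the right inequalities. The left inequality is equivalent to the right one. Under the additional assumptions, a vector obtained by permuting $\mathbf x^*$ within the groups lies outside the image of the injection in question. ▷

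In Sections 3 and 4 the descriptors $x_i$ are divided into numbered groups, the last having number 4. The number of ones of $\mathbf x$ in the groups $a,\dots,4$ is denoted by $u_a(\mathbf x)$, and the number of zeroes there by $\bar u_a(\mathbf x)$.

## 3. Half-spaces recognized by Core-2 but not by Core-3.

**Theorem 2.** There exist $c>0$ and classifications in arbitrarily large dimensions $M$, with $C_1$ cut out by one linear inequality (a hypercylinder in the sense of ZS), such that

*i.* the classification is self-recognizable by Core-2;

*ii.* for all values of the free parameters, Core-3 misclassifies at least $c\,2^M$ vectors.

*Proof.* Fix algebraically independent numbers $\pi_0,\dots,\pi_4\in(1,1.1)$, and let $L$ be a large integer. For $0\le a\le4$ take a group of $\lfloor\pi_aL\rfloor$ descriptors of weight $w_a$, where

$$\mathbf w=(w_0,\dots,w_4)=(0,1,2,5,8).$$

Let $d$ be the total number of these descriptors. Their weighted sum is $\ell=u_1+u_2+3u_3+3u_4$, and its maximum $W$ satisfies $W\le17.6L<4d$. Add three descriptors $\mathbf y=(y_1,y_2,y_3)$ and put

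$$G=\{\mathbf x\mid\ell(\mathbf x)>W/2\},\qquad C_1=\{(1,1,1)\}\times G\subset X^{d+3}.$$

This class is defined by $W(y_1+y_2+y_3)+\ell(\mathbf x)>7W/2$, and Lemma 1 applies to it.

*i.* Let $p_a$ be the frequency of $x_i=1$ in group $a$. Taking about half of each group to be ones and adjusting group 1, we obtain $\mathbf x^*$ with $\ell(\mathbf x^*)=\lfloor W/2\rfloor+1$ and both values in each group. Lemma 2 gives $\frac12=p_0<p_1<\dots<p_4$. By the central limit theorem, as $L\to\infty$ the $p_a$ tend to $\frac12$, and the frequencies of patterns of rank 2 in $\mathbf x$ tend to $\frac14$.

Choose $s_1=p_1$, $t_1=p_2$, $t_2=1-p_2$, $s_2=1-p_3$. For large $L$ no pattern of rank 2 in $\mathbf x$ reaches these thresholds. With $j=y_1+y_2+y_3$ we get

$$S=2j+2\binom j2+u_1+u_2+j\,(2d-\bar u_3-\bar u_4).$$

If $j=3$, then $S=\max S-W+\ell(\mathbf x)$. If $j\le2$, then $S\le\max S-2d<\max S-W/2$. Hence $C_1=\{S>\max S-W/2\}$.

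*ii.* Consider any parameters of Core-3. On the hyperface $\mathbf y=(1,1,1)$,

$$S=\mathrm{const}+S_1+S_2+S_3,\qquad S_l=\sum_{k=l}^3\binom3{k-l}\left(F^G_{l,t_k}+F^G_{l,s_k}\right).$$

Counted with multiplicity, $S_1$, $S_2$ and $S_3$ have 14, 8 and 2 terms. By Lemma 2 every term is non-decreasing in $\mathbf x$.

Consider a pattern with values $\xi_1,\dots,\xi_l$ on descriptors from the groups $a_1,\dots,a_l$. Let $\varphi_{a_1\dots a_l}(\xi_1,\dots,\xi_l)$ be the number of terms of $S_l$ that count it. For $\mathbf a=(a_1,\dots,a_{l-1})$ define an integer vector $\psi_{\mathbf a}$ by

$$\psi_{\mathbf a}(b)=\sum_{\xi\in X^{l-1}}\big(\varphi_{\mathbf ab}(\xi,1)-\varphi_{\mathbf ab}(\xi,0)\big),\qquad0\le b\le4.$$

**Lemma 3.** If $S_l$ is not constant, then some $\psi_{\mathbf a}$ with $l-1$ indices is not a multiple of $\mathbf w$.

*Proof.* Suppose $\psi_{\mathbf a}=c_{\mathbf a}\mathbf w$ for all $\mathbf a$. The $c_{\mathbf a}$ are integers, since $w_1=1$.

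Let $f_j$ be the frequency of a pattern of rank $l$ within group 4 having $j$ ones. By Lemma 2, $f_0\le\dots\le f_l$, and all frequencies of rank $l$ lie in $[f_0,f_l]$. The threshold of a non-constant term thus lies in exactly one interval $(f_j,f_{j+1}]$.

Take $\mathbf a=(4,\dots,4)$ and $\xi$ with $j$ ones. By Lemma 2, the interval between the frequencies of $(\xi,0)$ and $(\xi,1)$ grows with $b$, from the empty set at $b=0$ to $(f_j,f_{j+1}]$ at $b=4$. So each non-constant term contributes to $\psi_{4\dots4}$ a sequence that starts at 0 and has exactly one jump, of height $\binom{l-1}j$. In particular, $c_{4\dots4}\ge1$. The jumps of $\mathbf w$ are $1,1,3,3$.

If $l=3$, there are only two terms, and they cannot produce four jumps.

If $l=2$, then $8c_4=\psi_4(4)\le8$, so $\psi_4(1)=1$. But $\psi_4(1)$ and $\psi_1(4)=8c_1$ both have the parity of the sum of the four values of $\varphi_{41}$. This is a contradiction.

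If $l=1$, the total height of the jumps is at most 14, so $\psi=\mathbf w$. The thresholds $t_1,s_1$ have multiplicity 1 and the others have multiplicity 3. Therefore $t_1$ and $s_1$ produce the two jumps of height 1, and each jump of height 3 comes from exactly one of $t_2,t_3,s_2,s_3$. Lemma 1*i* gives $t_2=t_3$, so these jumps come from $s_2$ and $s_3$. Different jumps require different thresholds, whence $0<s_3<s_2<s_1\le1$. This contradicts Lemma 1*ii*. ▷

Suppose that *ii* fails. Then along some sequence $L\to\infty$ there are parameters for which the fraction of errors on the hyperface $\mathbf y=(1,1,1)$ tends to 0. Pass to a subsequence on which all the tables $\varphi$ are the same. Since $|G|/2^d\to\frac12$, the $S_l$ are not all constant. Let $l$ be the largest index for which $S_l$ is not constant.

Let $\mathbf x$ be uniformly random, and expand $S$ in products of the variables $2x_i-1$. For $x_i$ in group $b$ the linear coefficient is $L^{l-1}(\gamma_b+o(1))$, where

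$$\gamma_b=\frac{2^{-l}}{(l-1)!}\sum_{\mathbf a}\pi_{a_1}\cdots\pi_{a_{l-1}}\psi_{\mathbf a}(b).$$

The $\psi_{\mathbf a}$ are symmetric in their indices. By Lemma 3 and algebraic independence, $(\gamma_b)$ is not a multiple of $\mathbf w$. For $j\ge2$ there are $O(L^j)$ coefficients of degree $j$, each of size $O(L^{l-j})$. Hence the non-linear part of $S$ has variance $O(L^{2l-2})$. By the central limit theorem,

$$\big(L^{1/2-l}(S-\mathbb ES),\ L^{-1/2}(\ell-W/2)\big)$$

converges in distribution to a non-degenerate Gaussian pair $(U,V)$. On a further subsequence the voting threshold, normalized in the same way, tends to some $\theta\in[-\infty,\infty]$. The fraction of errors then tends to the probability that exactly one of the events $U\ge\theta$ and $V>0$ occurs. This probability is positive, a contradiction. ▷

## 4. Classifications with a prescribed failure set.

**Theorem 3.** A set $\mathcal F$ of positive integers is the failure set of some classification if and only if it is empty, or it is finite and contains 1.

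**Example.** There is a classification which, among the ranks $n\le1000$, is self-recognizable by Core-n exactly when $n$ is prime.

*Proof.* Necessity is Theorem 1, and $C_1=\{\mathbf v\mid\mathbf v_1=1\}$ has an empty failure set. Let $\mathcal F$ be finite and contain 1. Put

$$K=\max(\mathcal F\cup\{2\}),\qquad\varepsilon=4^{-K-2}\le\tfrac1{256},$$

and write $f\approx g$ if $(1-\varepsilon)g\le f\le(1+\varepsilon)g$.

The first class will be a product $Y\times Z$. Recognition of $Y$ uses up all four parameters $A_i,R_i$. With the parameters so fixed, the score is constant along $Z$ exactly for the desired $n$. The size $L$ of $Y$ is chosen first, then a graph underlying $Z$, and finally a block size $m$.

### 4.1. The factor Y.

Take one descriptor $y$ and groups $1,\dots,4$ of $L$ descriptors each. Define

$$h(y,\mathbf x)=2y+u_1+u_2+y\,(u_3+u_4),\qquad Y=\{h\ge\delta\}\subset X^T,\qquad T=4L+1.$$

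Here $\delta=\lceil7L/2+\kappa\sqrt L\rceil$. The mean of $u_1+u_2$ is $7L/2$, and the constant $\kappa$ is chosen so that the fraction of $\mathbf x$ with $h(0,\mathbf x)\ge\delta$ tends to $\frac15$ as $L\to\infty$. The mean of $h(1,\mathbf x)$ is $5L+2$, so the fraction with $h(1,\mathbf x)\ge\delta$ tends to 1.

Let $p=\mu_Y(y=1)$. For $x_i$ in group $a$ let $p_a=\mu_Y(x_i=1)$ and $q_a=\mu_Y(y=1,x_i=1)$.

**Lemma 4.** For large $L$ the following hold.

*i.* A pattern of rank $l\le K$ has frequency $\approx2^{-l}$ if it does not involve $y$, frequency $\approx\frac56\,2^{1-l}$ if it prescribes $y=1$, and frequency $\approx\frac16\,2^{1-l}$ if it prescribes $y=0$.

*ii.* There are $\mathbf x^*,\mathbf x^1,\dots,\mathbf x^4$ such that $(1,\mathbf x^*)\in Y$, $(1,\mathbf x^a)\notin Y$, and $u_b(\mathbf x^a)=u_b(\mathbf x^*)+1$ for all $b\ne a$.

*iii.* $\frac12<p_1<\dots<p_4$ and $\frac p2<q_1<\dots<q_4$.

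*iv.* $(0,\mathbf 1)\in Y$ and $(1,\mathbf 0)\notin Y$. Every $F^Y_{l,t}$ is non-decreasing in $y$.

*Proof.* *i.* By the central limit theorem, fixing at most $K$ of the $x_i$ does not alter the limits $\frac15$ and 1.

*ii.* Take $\lfloor0.35L\rfloor$ ones in each group, and change their number in group 1 by $O(\sqrt L)$ to obtain $h(1,\mathbf x^*)=\delta$. To get $\mathbf x^a$, decrease $u_a$ by 4 and increase the other three $u_b$ by 1. This changes the number of ones in each group by at most 5, and gives $h(1,\mathbf x^a)=\delta-1$.

*iii.* Apply Lemma 2 to the sections $y=0$ and $y=1$, whose weights are $(1,2,2,2)$ and $(1,2,3,4)$. For the second section $\mathbf x^*$ makes the inequalities strict.

*iv.* We have $h(0,\mathbf 1)=7L$ and $h(1,\mathbf 0)=2$. Since $h$ increases with $y$, replacing $y=0$ by $y=1$ cannot lower the frequency of a pattern. ▷

Fix such an $L\ge K$.

### 4.2. The factor Z.

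This factor is a set of ground states of a frustrated spin system in the sense of Toulouse (1977), with each spin repeated many times.

Take a graph consisting of $K$ isolated vertices and two *poles* $o,o'$, joined by internally disjoint paths of four edges each. Each path $e$ has a sign $\eta_e=\pm1$, and there are equally many paths of each sign. The edge of $e$ at $o'$ has sign $\eta_e$, and its other edges have sign $+1$.

A labelling $\zeta$ of the vertices by $\pm1$ *satisfies* an edge if the product of the labels of its ends equals its sign. It is *admissible* if it violates at most one edge of each path. Its *phase* is $\zeta_o\zeta_{o'}$. By parity, an admissible labelling violates exactly one edge of $e$ if $\eta_e$ differs from the phase, and none otherwise.

Replace each vertex by a *block* of descriptors. The two inner vertices of $e$ adjacent to the poles receive blocks of size $m_e=\alpha_em+\beta_e$, where $\alpha_e,\beta_e$ are positive integers. All other blocks have size $m$. Thus every edge of $e$ joins blocks of sizes $m$ and $m_e$. Let $Z$ consist of the vectors that are constant on blocks and give an admissible labelling, the values $1,0$ being read as $+1,-1$.

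**Lemma 5.** *i.* All patterns of rank 1 have frequency $\frac12$ in $Z$. All frequencies of rank at most $K$ are multiples of $4\varepsilon$.

*ii.* Let $\frac{13}{32}<t\le\frac7{16}$. A pattern has $\mu_Z\ge t$ if and only if it is constant on each block it meets, and it meets either one block, or exactly two blocks joined by an edge that it satisfies.

*Proof.* Both signs have equally many paths, so all four labellings of the poles have equally many admissible extensions. A uniformly random admissible labelling can therefore be generated as follows. Label the poles and the isolated vertices independently and uniformly. On each path $e$ choose one of the four edges, independently and uniformly. Give the label $\zeta_o$ to the inner vertices before this edge, and $\eta_e\zeta_{o'}$ to those after it. Any $K$ labels depend on the poles and on at most $K$ further choices, each among 2 or 4 possibilities. This proves *i*.

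Two labels with correlation $r$ take prescribed values with probability $(1\pm r)/4$. For vertices at distance $j$ along a path, $|r|=1-j/4$. For inner vertices of different paths at distances $j,j'$ from $o$,

$$|r|\le\frac{(4-j)(4-j')+jj'}{16}\le\frac58.$$

All other correlations vanish. Hence values satisfying an edge have probability $\frac7{16}$, and all other values on two vertices have probability at most $\frac{13}{32}$. Since the graph has no triangles, *ii* follows. ▷

For $t$ as in Lemma 5 and $n\ge2$ put

$$g_n=F^Z_{2,t}+\sum_{k=2}^nF^Z_{k,t}.$$

This function does not depend on the choice of $t$. At a vector constant on blocks, each satisfied edge of $e$ contributes $\Lambda_n(m_e)$ to it, where

$$\Lambda_n(r)=mr+\sum_{k=2}^n\sum_{j=1}^{k-1}\binom mj\binom r{k-j}.$$

So on $Z$ the value of $g_n$ depends only on the phase. The values for the phases $+1$ and $-1$ differ by

$$D_n=\sum_e\eta_e\Lambda_n(m_e).$$

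**Lemma 6.** If $\mathbf z\notin Z$, then $g_n(\mathbf z)\le\max_Zg_n-(m-1)$.

*Proof.* Suppose first that $\mathbf z$ is constant on blocks. On each path with two or more violated edges, relabel the inner vertices so that at most one violated edge remains. The result lies in $Z$, and the gain is at least $\Lambda_n(m_e)\ge m$ for some $e$.

Otherwise, choose a descriptor in each block, independently and uniformly, and copy its value to the whole block. If a fraction $\theta$ of a block of size $r$ has a given value, then $\binom{\theta r}j\le\theta\binom rj$ for $j\ge1$. Hence the number of counted patterns meeting two blocks does not decrease in expectation. The number lying in one block increases by at least $m-1$, since a non-constant block contains at least $m-1$ unequal pairs. So some vector constant on blocks exceeds $g_n(\mathbf z)$ by at least $m-1$. By the first case, its value is at most $\max_Zg_n$. ▷

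The paths are now chosen by balancing power sums, as in the Prouhet–Tarry–Escott problem (see Wright, 1959).

**Lemma 7.** The paths, the numbers $\eta_e,\alpha_e,\beta_e$ and an integer $D\ge1$ can be chosen independently of $m$ so that, for $2\le n\le T$,

$$D_n=Dm\quad\text{if }n\in\mathcal F,\qquad D_n=0\quad\text{if }n\notin\mathcal F.$$

*Proof.* The polynomial $\Lambda_n(\alpha m+\beta)$ is divisible by $m$, so it can be written as $\sum_{i=1}^nm^iP_{n,i}(\alpha,\beta)$. Its part of highest total degree in $\alpha,\beta$ is a positive multiple of $m(\alpha m+\beta)^{n-1}$. Thus $P_{n,i}$ is a positive multiple of $\alpha^{i-1}\beta^{n-i}$ plus terms of lower total degree.

It follows that 1 and the $P_{n,i}$ with $2\le n\le T$ are linearly independent. Their degrees are less than $T$, so they remain independent as functions on $\{1,\dots,T\}^2$. Solving a rational linear system and clearing denominators, we find integers $c_{\alpha\beta}$ and $D\ge1$ such that the functional

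$$P\mapsto\sum_{\alpha,\beta=1}^Tc_{\alpha\beta}P(\alpha,\beta)$$

equals $D$ on $P_{n,1}$ for $n\in\mathcal F\setminus\{1\}$, and vanishes on 1 and on all the other $P_{n,i}$. Take $|c_{\alpha\beta}|$ paths with $(\alpha_e,\beta_e)=(\alpha,\beta)$ and with the sign of $c_{\alpha\beta}$. Both signs occur equally often because $\sum c_{\alpha\beta}=0$. ▷

Fix this graph, let $m$ be large, and put $C_1=Y\times Z$. Then $|C_1|\le2^{M-3}$. The frequency of a pattern in $C_1$ is the product of the frequencies of its parts in $Y$ and in $Z$.

### 4.3. The ranks outside the failure set.

**Lemma 8.** Suppose $n\ge2$, $t_1,s_1\approx\frac12$ and $t_2,s_2\in(\frac p2,\frac7{16}]$. Then

$$S(y,\mathbf x,\mathbf z)=\mathrm{const}+S_Y(y,\mathbf x)+g_n(\mathbf z),\qquad S_Y=\sum_{k=1}^2\left(F^Y_{k,t_k}+F^Y_{k,s_k}\right),$$

and $0\le S_Y\le T(T+1)$.

*Proof.* By Lemma 1, $t_k=t_2$ and $s_k\le0$ for $k\ge3$. The terms with $s_k$, $k\ge3$, are therefore constant, and so is the contribution of the patterns of rank 1 in $\mathbf z$.

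A pattern meeting both factors has frequency at most $p\cdot\frac12$. A pattern of rank at least 3 in $(y,\mathbf x)$ involves two of the $x_i$, so its frequency is at most $\frac14(1+\varepsilon)$. Neither kind reaches $t_2$ or $s_2$. Since $\frac p2\ge\frac5{12}(1-\varepsilon)>\frac{13}{32}$, the patterns of rank at least 2 in $\mathbf z$ contribute $g_n$. What remains is $S_Y$, which is at most $2T+2\binom T2$. ▷

**Lemma 9.** For large $m$ the classification is self-recognizable by Core-n for every $n\notin\mathcal F$.

*Proof.* Membership in $C_2$ is witnessed by the $T$ descriptors $(y,\mathbf x)$, by two unequal descriptors of a block, or by five descriptors along a path. Theorem 1*i* therefore covers $n\ge T$.

For $2\le n<T$ use Lemma 1*iii* to choose

$$s_1=p_1,\qquad t_1=p_2,\qquad s_2=q_3,\qquad t_2=q_4.$$

By Lemma 4, these thresholds satisfy the hypotheses of Lemma 8. Rank 1 contributes $2y+u_1+u_2$ to $S_Y$. The only patterns of rank 2 with $\mu_Y>p/2$ are $(y=1,x_i=1)$, and they contribute $y(u_3+u_4)$. Thus $S_Y=h$.

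By Lemmas 7 and 6, $g_n$ has a constant value $g^*$ on $Z$ and is at most $g^*-(m-1)$ elsewhere. If $m-1>\max h$, then $C_1=\{h+g_n\ge\delta+g^*\}$. ▷

### 4.4. The ranks in the failure set.

**Lemma 10.** For large $m$ the classification is not self-recognizable by Core-n for any $n\in\mathcal F$.

*Proof.* Let $n\in\mathcal F$, so that $n\le K$, and suppose that some parameters give $\min_{C_1}S>\max_{C_2}S$. The constants in $O(\cdot)$ below depend neither on $m$ nor on these parameters.

Fix $\mathbf z\in Z$. Let $B_j(\rho)$ be the number of patterns of rank $j$ that are possessed by $\mathbf z$ and have $\mu_Z=\rho$. The empty pattern is included, so that $B_0(1)=1$. The frequency of such a pattern is positive and depends only on the blocks it meets. Hence for $j\le K$

$$B_j(\rho)=O(m^j),\qquad\text{and either}\quad B_j(\rho)=0\quad\text{or}\quad B_j(\rho)\ge(m/K)^j.\tag{3}$$

Let $(k,t)$ run over the $2n$ *pairs* $(k,t_k)$ and $(k,s_k)$. Omitting $\mathbf z$ from the notation,

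$$S(y,\mathbf x)=\mathrm{const}+\sum_{(k,t)}\ \sum_{l=1}^k\ \sum_\rho B_{k-l}(\rho)\,F^Y_{l,\,t/\rho}(y,\mathbf x),\tag{4}$$

where $\rho$ runs over the multiples of $4\varepsilon$ in $(0,1]$.

Call a term of (4) *active* if its restriction to $y=1$ depends on $\mathbf x$. For an active term, $t/\rho$ separates the frequencies of two patterns on the same descriptors, neither of which prescribes $y=0$. By Lemma 4*i*,

$$t/\rho\approx2^{-l},\qquad\text{or}\qquad l\ge2\ \text{ and }\ t/\rho\approx\tfrac56\,2^{1-l}.\tag{5}$$

Distinct values of $\rho$ differ by a factor of at least $1+4\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. So each pair has at most one active term with $l=1$. The intervals $(1-p_b,p_b]$ are nested, so on $y=1$ this term equals $\mathrm{const}+B_{k-1}(\rho)\,u_b(\mathbf x)$ for a single $b$.

Call a pair $(k,t)$ *exposed* if $k\ge2$ and $1-p<t/\rho'\le p$ for some $\rho'$ with $B_{k-1}(\rho')>0$. Then $F^Y_{1,t/\rho'}$ counts the pattern $y=1$ but not $y=0$. By (3) and Lemma 4*iv*,

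$$S(1,\mathbf x)-S(0,\mathbf x)\ge(m/K)^{k-1}\quad\text{for all }\mathbf x.\tag{6}$$

We claim that *an active term with $k\ge2$ makes its pair exposed, unless $k=l=2$ and $t\approx\frac5{12}$.* Note that $1-p\approx\frac16$ and $p\approx\frac56$. By (5) there are three cases.

- If $l=1$, take $\rho'=\rho$. Then $t/\rho'\approx\frac12$.
- If $k=l=2$ and $t\approx\frac14$, take $\rho'=\frac12$. Again $t/\rho'\approx\frac12$.
- If $k\ge3$ and $l\ge2$, start from a pattern counted by $B_{k-l}(\rho)$. Add one descriptor from each of $l-2$ isolated blocks that it does not meet. The rank is now $k-2\ge1$. Add one more descriptor from a block already met, all values being taken from $\mathbf z$. The result has rank $k-1$ and frequency $\rho'=2^{2-l}\rho$, so $t/\rho'\approx\frac14$ or $t/\rho'\approx\frac5{12}$.

This proves the claim. We now distinguish two cases.

*1. Some pair is exposed.* Let $k$ be the largest rank of an exposed pair. By the claim, pairs of larger rank have no active terms. Terms of smaller rank, and terms of rank $k$ with $l\ge2$, are $O(m^{k-2})$. There are only two pairs of rank $k$, so

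$$S(1,\mathbf x)=\mathrm{const}+\gamma\,u_b(\mathbf x)+\gamma'u_{b'}(\mathbf x)+O(m^{k-2})\tag{7}$$

for some $b,b'$ and some $\gamma,\gamma'\ge0$.

Correct recognition requires $S(0,\mathbf 1)>S(1,\mathbf 0)$, by Lemma 4*iv*. With (6) this gives $S(1,\mathbf 1)-S(1,\mathbf 0)>(m/K)^{k-1}$. Hence

$$4L(\gamma+\gamma')\ge(m/K)^{k-1}-O(m^{k-2}).$$

Choose $a\notin\{b,b'\}$. By (7) and Lemma 4*ii*,

$$S(1,\mathbf x^a)-S(1,\mathbf x^*)=\gamma+\gamma'+O(m^{k-2})>0$$

for large $m$. But $(1,\mathbf x^a,\mathbf z)\in C_2$ and $(1,\mathbf x^*,\mathbf z)\in C_1$, a contradiction.

*2. No pair is exposed.* Then an active term has either $k=l=1$ and $t\approx\frac12$, or $k=l=2$ and $t\approx\frac5{12}$. A term of the second kind counts no pattern on two of the $x_i$. The intervals $(p-q_b,q_b]$ are nested, so on $y=1$ it too has the form $\mathrm{const}+u_b$.

Thus, up to a constant, $S(1,\mathbf x)$ is a sum of functions $u_b$, at most one for each of $t_1,s_1,t_2,s_2$. If some $u_a$ were absent, we would have $S(1,\mathbf x^a)\ge S(1,\mathbf x^*)$, which is impossible. So $n\ge2$ and all four thresholds give active terms:

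$$t_1,s_1\approx\tfrac12,\qquad t_2,s_2\approx\tfrac5{12}.$$

The pairs of rank 2 are not exposed by $\rho'=\frac12$, which forces $t_2,s_2>p/2$. Hence Lemma 8 applies.

By Lemma 7 there are $\mathbf z^+,\mathbf z^-\in Z$ with $g_n(\mathbf z^+)-g_n(\mathbf z^-)=Dm$. For $m>T(T+1)$ the vector $(1,\mathbf 0,\mathbf z^+)\in C_2$ has a larger score than $(1,\mathbf x^*,\mathbf z^-)\in C_1$. This is again a contradiction. ▷

By Lemmas 9 and 10 the failure set is $\mathcal F$, and Theorem 3 follows. ▷

**Remarks.**

1. It is customary to require that no pattern characterize both classes. The successful recognitions in Theorem 2 and Lemma 9 have $s_k\le t_k$ and so obey this rule. The impossibility proofs do not assume it.

2. The dimensions of our examples are large and have not been optimized. The computations of ZS show that a counterexample to their conjecture needs $M\ge6$. The least such dimension remains unknown.

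## 5. Failure sets in the presence of redundant descriptors.

**Theorem 4.** Let $X^d=C_1\sqcup C_2$ and $r\ge d\,2^{d+2}$. Then the failure set of $(C_1\times X^r)\sqcup(C_2\times X^r)$ has the form $\{n\mid1\le n<n_0\}$, where $n_0\le d$ does not depend on $r$.

*Proof.* By Theorem 1*i* only $n<d$ needs to be considered. Put $\bar A_i=2^{-d-r}A_i$ and $\bar R_i=2^{-d-r}R_i$. For a possibly empty pattern $\sigma$ on $X^d$, let $\omega_i(\sigma)$ be the fraction of its hyperface lying in $C_i$. For $k\ge0$ let $\chi^i_k(\sigma)$ be the indicator of

$$\omega_i(\sigma)\ge2^k\bar A_i\quad\text{and}\quad\omega_{3-i}(\sigma)\le2^k\bar R_i,$$

and put $\chi_k=\chi^1_k-\chi^2_k$. A pattern of rank $k\le n$ on $X^{d+r}$ whose part on $X^d$ is $\sigma$ contributes $\chi_k(\sigma)$ to $E_1-E_2$.

For $\mathbf v\in X^d$ and $-1\le j\le n$ put

$$V_j(\mathbf v)=\sum_\sigma\chi_{j+\operatorname{rank}\sigma}(\sigma),$$

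where the sum is over all $\sigma$ possessed by $\mathbf v$ with $0\le j+\operatorname{rank}\sigma\le n$. These are integers of absolute value at most $2^d$. Grouping patterns by the number of their redundant descriptors gives

$$E_1-E_2=\mathrm{const}+\sum_{j=0}^n\binom rjV_j.\tag{8}$$

Now run Core-$(n+1)$ with all $A_i$ and $R_i$ halved. A pattern of rank $k+1$ then contributes $\chi_k$, so

$$E_1-E_2=\sum_{j=-1}^n\binom r{j+1}V_j.\tag{9}$$

For $0\le j\le n$ we have $\binom r{j+1}/\binom rj=(r-j)/(j+1)\ge2^{d+1}+1$. Hence (8) orders vectors lexicographically by $(V_n,\dots,V_0)$, and (9) orders them lexicographically by $(V_n,\dots,V_0,V_{-1})$.

For given $\bar A_i,\bar R_i$ the first order does not involve $r$, so neither does the failure set. Every strict inequality of the first order holds in the second. Therefore self-recognizability by Core-n implies self-recognizability by Core-$(n+1)$. ▷

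## References.

Anthony M. (2012). Generalization error bounds for the logical analysis of data. *Discrete Applied Mathematics*, **160**, 1407-1415.

Bongard M.M. (1967). *Problema uznavaniya*. Moscow, Nauka. English translation: *Pattern recognition*, Spartan Books, 1970.

Chen L., Min Y., Belkin M. & Karbasi A. (2021). Multiple descent: design your own generalization curve. *Advances in Neural Information Processing Systems*, **34**; arXiv:2008.01036.

Chow C.K. (1961). On the characterization of threshold functions. *Proc. 2nd Symposium on Switching Circuit Theory and Logical Design*, 34-38.

Gelfand I.M., Guberman Sh.A., Keilis-Borok V.I. et al. (1976). Pattern recognition applied to earthquake epicenters in California. *Physics of the Earth and Planetary Interiors*, **11**, 227-283.

Kosobokov V.G. & Soloviev A.A. (2018). Pattern recognition in problems of seismic hazard assessment. *Chebyshevskii Sbornik*, **19**, # 4, 55-90.

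Toulouse G. (1977). Theory of the frustration effect in spin glasses: I. *Communications on Physics*, **2**, 115-119.

Wright E.M. (1959). Prouhet's 1851 solution of the Tarry-Escott problem of 1910. *American Mathematical Monthly*, **66**, 199-201.

Zheligovsky V.A. & Schwarz S. (1997). On the structure of classifications recognizable by the pattern recognition algorithm "Core-n". Preprint of February 4, 1997, for *Computational Seismology*.
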